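\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\hl}{\tfrac12\log}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\Rub}{R_{\mathrm{ub}}}

\begin{document}
\title{On the Sum-Capacity of the Symmetric Gaussian Interference Channel with a One-Way Conference Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real two-user Gaussian interference channel with equal powers and equal positive cross gains, where one encoder can talk to the other over a noiseless link of finite capacity. Bagheri, Motahari, and Khandani determined its sum-capacity to within two bits under weak interference. We reduce this gap to $\frac12\log_2\frac52<0.661$ bit, for every power, every weak cross gain, and every link capacity. The lower bound hides part of the shared message from the unintended receiver by dirty paper coding or zero-forcing. The upper bound includes a sharpening of the Etkin--Tse--Wang bound, obtained by resampling an input from its posterior distribution. We also find the sum-capacity in closed form, up to an error that vanishes at high SNR uniformly in the link capacity, when $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ with $0<\alpha<1$ and $\alpha\ne\frac12$. For example, if $\frac23<\alpha<1$, a link of capacity $C_{12}$ adds $1-\log_2(1+2^{-C_{12}})+o(1)$ bits. Under strong interference, an adaptation of known arguments gives the capacity exactly.
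\end{abstract}

\section{Introduction}
A link between two interfering transmitters has two uses. The transmitters can send shared data coherently, and they can keep the shared data from disturbing the receiver that does not want it. On the symmetric Gaussian Interference Channel (IC) with a one-way link, the second use can be ignored at a bounded cost in sum-rate \cite{BMK}. This paper shows that the cost can be a full bit, and gives bounds that are accurate enough to measure it.

\textbf{\emph{Prior Works}}. Without cooperation, Etkin, Tse, and Wang \cite{ETW} showed that a Han--Kobayashi (HK) scheme \cite{HK} is within one bit per user of the capacity region of the complex Gaussian IC. For a real channel, this is one bit in sum-rate. Nam \cite{Nam} obtained much tighter bounds for moderate interference by revealing to each receiver a noisy copy of its interference.

Conferencing encoders were introduced by Willems \cite{Willems}. The closest work to ours is that of Bagheri, Motahari, and Khandani \cite{BMK}. For the model studied here, they found the sum-capacity to within two bits under weak interference and one bit under strong interference, together with the Generalized Degrees of Freedom (GDOF). Wang and Tse \cite{WT} treated arbitrary complex gains and two-way conferencing, and found the capacity region to within $6.5$ bits. The one-sided channel is treated in \cite{BMKZ}, with a sum-rate gap of two bits. Both \cite{WT} and \cite{BMKZ} combine HK coding with zero-forcing. Constant-gap results for in-band cooperation appear in \cite{PV,CTKS}.

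An unlimited one-way link gives the cognitive channel. Its capacity under weak interference is attained by Dirty Paper Coding (DPC) \cite{Costa83,WVA,JV}. When a prescribed part of one message is known to the other encoder, capacity is known under strong interference \cite{MGKS} (see also \cite{MYK}), and bounds are known under weak interference \cite{CSVH}.

\textbf{\emph{Contribution}}. There are two main results, both for the real symmetric channel under weak interference.

Theorem \ref{th:gap} gives the sum-capacity to within $\hl\frac52<0.661$ bit for all parameters. This is less than a third of the gap in \cite{BMK}. It is also less than the gap that \cite{ETW} gives without cooperation. No choice of the power split in the scheme of \cite{BMK} gives a uniform gap below one bit.

Theorem \ref{th:asym} replaces the constant gap by a vanishing one. It applies when $\mathrm{INR}=\mathrm{SNR}^\alpha$ with $\alpha\in(0,1)\setminus\{\frac12\}$ and $\mathrm{SNR}\to\infty$. The link capacity may vary arbitrarily with the SNR.

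The coding techniques are the known ones cited above, and one of our upper bounds is a conditional form of Nam's. The converses have two further ingredients. The first is a genie that draws a second sample from a posterior distribution, a device familiar from Bayesian estimation. The second uses Costa's concavity of entropy power \cite{Costa85} to assign an effective private power to an arbitrary code.

To cover all cross gains, Theorem \ref{th:strong} records the exact capacity region under strong interference. It is the conferencing counterpart of the result in \cite{MGKS}, and we claim no new method for it.

Section II fixes the model. Sections III and IV treat weak and strong interference, Section V contains the high-SNR analysis, and Section VI concludes. The gap computation is in the Appendix.

\textbf{\emph{Notation}}. Logarithms have base 2, and rates are in bits per real channel use. We write $C(x)=\hl(1+x)$, $\bar x=1-x$, and $x_+=\max\{x,0\}$. For random vectors in $\mathbb R^n$, put $\langle U,U'\rangle=\frac1n\mathbb E[U^{\mathsf T}U']$, $\|U\|^2=\langle U,U\rangle$, and
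\[
\hh(U|W)=\tfrac1n h(U|W)-\hl(2\pi e).
\]
Thus $\hh(U|W)\le\hl\|U-\phi(W)\|^2$ for every function $\phi$. The letter $Z$ without an index denotes a fresh standard Gaussian vector.

\section{System Model}
The channel is
\begin{equation}
Y_1=X_1+gX_2+Z_1,\qquad Y_2=gX_1+X_2+Z_2,
\end{equation}
where $g=\sqrt a>0$ and $Z_1,Z_2$ are standard Gaussian vectors in $\mathbb R^n$. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. Before transmission, encoder 1 sends encoder 2 an arbitrary function $Q$ of $M_1$ that takes at most $2^{nC_{12}}$ values. Then $X_1$ is a function of $M_1$, and $X_2$ is a function of $(M_2,Q)$. Each codeword has energy at most $nP$, so $\mathrm{SNR}=P$ and $\mathrm{INR}=aP$.

Receiver $i$ must decode $M_i$ with vanishing average error probability. The capacity region is the closure of the set of achievable rate pairs, and $\Cs$ is the largest value of $R_1+R_2$ in it. Because of the closure, we suppress arbitrarily small back-offs in rates and powers.

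Put
\[
K=2^{2C_{12}},\qquad b=(1+g)^2,\qquad \nu=1+\frac1{4a}.
\]
Our bounds involve a parameter $S\in[0,P]$. One may think of $P-S$ as the power spent on a fully coherent signal. The following quantities depend on $S$:
\begin{equation}\label{eq:defs}
A=1+aS,\quad T=A+S,\quad V=T+b(P-S),\quad s=\frac SA,\quad \xi=aA.
\end{equation}
Note that $A=1+\xi s$ and $T=(1+\xi s)(1+s)$.

\section{Weak Interference Regime ($a<1$)}
\subsection{Achievable Sum-Rate}
Split $M_1$ into a shared part of rate $R_0$, known to both encoders, and an unshared part of rate $R_1'$. Call a pair $(\psi,\Gamma)$ with $T\psi\ge\Gamma$ \emph{realizable at power $S$} if the rates
\[
R_1'+R_2=\hl\Gamma,\qquad\text{any } R_0\le\hl\frac{T\psi}{\Gamma}
\]
are achievable with transmit powers at most $S$. We also require the empirical power at each receiver to be at most $T+o(1)$ with probability tending to one. By time sharing, weighted geometric means of realizable pairs are realizable.

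\begin{lemma}\label{le:lift}
If $(\psi,\Gamma)$ is realizable at a power $S\le P$, then $\Cs\ge\hl\min\{V\psi,K\Gamma\}$.
\end{lemma}
\begin{IEEEproof}
Add to both inputs the same Gaussian codeword of power $P-S$, carrying a further shared part of $M_1$. It reaches each receiver with power $V-T$. The rest of the received signal is independent of it and has empirical power at most $T+o(1)$. Nearest-neighbor decoding therefore recovers it at rates up to $\hl(V/T)$ \cite{Lapidoth}; by spherical symmetry of the codebook, only the norm of the disturbance matters. Both receivers subtract it and proceed as before.

The total shared rate can now be any number up to $\hl(V\psi/\Gamma)$. Take the smaller of this number and $C_{12}$, and send the shared parts over the link.
\end{IEEEproof}

\begin{lemma}\label{le:schemes}
The following pairs are realizable at power $S$.
\begin{enumerate}
\item \emph{Time division:} $\psi=(1+2S)/T$ and $\Gamma=1+2S$.
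\item \emph{DPC:} for $0\le t\le aS$,
\begin{equation}\label{eq:dpc}
\psi=\frac1A+\frac{s}{1+t},\qquad \Gamma=\Big(A+\frac ta\Big)\psi.
\end{equation}
\item \emph{HK with zero-forcing:} for $0\le t_1\le t_2$, put
\begin{gather*}
N_1=1+t_2+\frac{t_1}a,\qquad N_2=1+t_1+\frac{t_2}a,\qquad \kappa=\frac{N_2}{N_1},\qquad \Pi=(1+t_1)(1+t_2),\\
P_v=\frac{(\kappa-1)(A+t_1/a)}{(1-a)^2+a^2(\kappa-1)},\qquad P_{w_1}=S-\frac{t_1}a-P_v,\qquad P_{w_2}=S-\frac{t_2}a-aP_v,\\
B_1=A+\frac{t_1}a-a^2P_v,\qquad B_2=A+\frac{t_2}a-aP_v,\qquad T'=T-2aP_v.
\end{gather*}
Provided that $P_{w_1},P_{w_2}\ge0$, the pair is
\begin{equation}\label{eq:zf}
\psi=\frac{T'N_2}{T\,\Pi},\qquad \Gamma=\frac{\min\{B_1B_2,\;T'N_1\}}{\Pi}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Each user transmits for half of the time with power $2S$, and nothing is shared. The average received power is $T$.

2) Encoder 1 superposes a shared Gaussian codeword of power $S-t/a$ and an unshared one of power $t/a$. Encoder 2 uses DPC with power $S$ against the shared codeword, so that $R_2=C(S/(1+t))$ \cite{Costa83}. As in \cite{WVA,JV}, receiver 1 treats $X_2$ as noise. Successive decoding gives $R_1'=C(t/(aA))$ and $R_0+R_1'=C(s)$. These rates are equivalent to (\ref{eq:dpc}).

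3) The definitions give $1\le\kappa\le1/a$ and
\begin{gather*}
(1-a)^2P_v=(\kappa-1)B_1,\qquad B_1=N_1+aP_{w_2},\qquad B_2=N_2+aP_{w_1},\\
T'=\kappa B_1+P_{w_1}=B_2+P_{w_2}.
\end{gather*}
Use independent Gaussian codebooks and transmit
\[
X_1=u_1+w_1+v,\qquad X_2=u_2+w_2-gv,
\]
where $u_i,w_i,v$ have powers $t_i/a,P_{w_i},P_v$. The codeword $v$ cancels at receiver 2 and reaches receiver 1 with power $(\kappa-1)B_1$. Both received powers equal $T'\le T$. Choose
\[
1\le\omega_1\le\frac{B_2}{N_2},\qquad 1\le\omega_2\le\frac{B_1}{N_1},\qquad\text{with}\quad \omega_1\omega_2=\min\Big\{\frac{B_1B_2}{N_1N_2},\frac{T'}{N_2}\Big\}.
\]
The codeword $w_i$ carries an unshared message of user $i$ at rate $\hl\omega_i$, and $v$ carries a shared message at rate $\hl\kappa$. A second shared message $M_c$ has rate $\hl(T'/(\omega_1\omega_2N_2))$. It uses no power of its own: the codebooks of $w_1,w_2,v$ are drawn afresh for each value of $M_c$.

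Receiver 1 first decodes $(M_c,w_1,w_2,v)$, and receiver 2 first decodes $(M_c,w_1,w_2)$. Both treat $u_1,u_2$ as noise, so the noise power at receiver $i$ is $N_i$. The usual union bound for a multiple access channel with a common message \cite{SW} gives two kinds of conditions.

First, the total decoded rate at receiver $i$ must not exceed $\hl(T'/N_i)$. This holds with equality.

Second, for each subset of the decoded codewords, the sum of their own rates must not exceed $C(\text{their received power}/N_i)$. At receiver 2, the subsets $\{w_1\},\{w_2\},\{w_1,w_2\}$ satisfy this because
\[
\omega_1N_2\le B_2,\qquad \omega_2N_2\le N_2+\kappa aP_{w_2}\le N_2+P_{w_2},\qquad \omega_1\omega_2N_2\le T'.
\]
At receiver 1, the same subsets satisfy it because
\[
\omega_1N_1\le N_1+P_{w_1},\qquad \omega_2N_1\le B_1,\qquad \omega_1\omega_2N_1\le T'/\kappa\le B_1+P_{w_1}.
\]
The subsets $\{v\},\{v,w_1\},\{v,w_2\},\{v,w_1,w_2\}$ satisfy it because
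\begin{gather*}
N_2\le N_1+(\kappa-1)B_1,\qquad \omega_1N_2\le N_2+aP_{w_1}\le N_1+(\kappa-1)B_1+P_{w_1},\\
\omega_2N_2\le\kappa B_1,\qquad \omega_1\omega_2N_2\le T'.
\end{gather*}
Finally, the unshared private codewords $u_1$ and $u_2$ are decoded at their own receivers, at rates $\hl(N_1/(1+t_2))$ and $\hl(N_2/(1+t_1))$. Adding the rates gives (\ref{eq:zf}).
\end{IEEEproof}

\subsection{Power Allocation Policies}
For each $S$ we use one of three policies, selected by $a$ and $\xi=a(1+aS)$.

\subsubsection{Policy I} If $\xi\le1$, use DPC with $t=\min\{aS,\frac32as\}$.

\subsubsection{Policy II} If $\xi>1$, and either $\xi\le1.9$ or $a\ge\frac16$, use time division for a fraction $\log(1+a)$ of the time. Use DPC with $t=0$ for the rest.

\subsubsection{Policy III} If $\xi>1.9$ and $a<\frac16$, use HK with zero-forcing, with $t_1=\frac14$ and $t_2=1$.

In Policy III, the private signal of user 2 interferes at the noise level, as in \cite{ETW,BMK}. That of user 1 is four times weaker, and the zero-forced codeword makes up the lost rate.

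\subsection{Upper Bounds}
The facts up to (\ref{eq:sum}) hold for every $a>0$. Fix a code. Given $Q$, the pairs $(M_1,X_1)$ and $(M_2,X_2)$ are independent \cite{Willems}. Put
\[
P_i=\|X_i-\mathbb E[X_i|Q]\|^2\le P,\qquad S=\frac{P_1+P_2}2.
\]
Since $\|\mathbb E[X_i|Q]\|^2\le P-P_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:V12}
\|Y_1\|^2\le V_{12}\triangleq1+(1+a)P+2g\sqrt{(P-P_1)(P-P_2)}\le V.
\end{equation}
For $\{i,j\}=\{1,2\}$ and $r>0$, define
\begin{gather*}
f_i(r)=\hh(gX_i+\sqrt rZ|Q),\qquad L_i=f_i(1),\qquad H_i=\hh(Y_i|Q),\\
I_i=H_i-L_j=\tfrac1nI(X_i;Y_i|Q),\qquad \Delta_i=I_i-L_i,\qquad \Sigma=I_1+I_2.
\end{gather*}
Then $H_i\le C(P_i+aP_j)$ and
\begin{equation}\label{eq:id}
\Sigma=H_1+\Delta_2=H_2+\Delta_1=(H_1-L_1)+(H_2-L_2).
\end{equation}
We have $\hh(Y_1|M_1)=L_2$ and $\hh(Y_2|M_2,Q)=L_1$. Moreover, $I(M_1;Y_1)\le H(Q)+I(M_1;Y_1|Q)$ and $I(M_2;Y_2)\le I(M_2;Y_2|Q)$. Up to terms that vanish as $n\to\infty$, Fano's inequality yields
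\begin{equation}\label{eq:fano}
R_1\le\hl V_{12}-L_2,\qquad R_1\le C_{12}+I_1,\qquad R_2\le I_2.
\end{equation}
Hence
\begin{equation}\label{eq:sum}
R_1+R_2\le\min\{\hl V_{12}+\Delta_2,\;C_{12}+\Sigma\}.
\end{equation}

It remains to bound $\Delta_2$ and $\Sigma$. Define
\begin{gather*}
D=\frac{1+2S}{1+2aS},\qquad F(\xi)=\xi+\Big(1-\frac\xi4\Big)_+^2,\qquad
G=\min\big\{DT,\;\nu T,\;(1+F(\xi)s)^2\big\}.
\end{gather*}
Note that $F(\xi)=(1+\xi/4)^2$ for $\xi\le4$, and that $D\le1/a$ for $a<1$.

\begin{lemma}\label{le:delta}
For $a<1$, we have $\Delta_i\le\hl D$ and $\Delta_1+\Delta_2\le\log\nu$. Consequently, $\Sigma\le\hl\min\{DT,\nu T\}$.
\end{lemma}
\begin{IEEEproof}
Let $J_i=\hh(X_i+Z|Q)$, so that $I_i\le J_i\le C(P_i)$. The conditional entropy power inequality gives $2^{2L_i}\ge a2^{2J_i}+1-a$. Therefore
\[
2^{2\Delta_i}\le\frac{2^{2J_i}}{a2^{2J_i}+1-a}\le\frac{1+P_i}{1+aP_i}\le D.
\]

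For the second claim we use the genie of \cite{Nam}, conditioned on $Q$. Put $\theta=1/\nu$ and write $Z_1=Z'+Z''$, with independent Gaussian parts of variances $\theta$ and $1-\theta$. Then $2Z''$ has variance $\theta/a$. Let $W=gX_2+Z'-Z''$. Given $Q$, the pair $(W,Z'')$ is independent of $X_1$. Also, $Y_1-W=X_1+2Z''$. Thus
\begin{align*}
I_1&\le\tfrac1nI(X_1;Y_1|W,Q)\le\hh(X_1+2Z''|Q)-\hh(2Z''|W,Q)\\
&=\big[f_1(\theta)-\hl a\big]-\big[\hl(\theta/a)+f_2(\theta)-L_2\big]\\
&=f_1(\theta)-f_2(\theta)+L_2+\hl\nu.
\end{align*}
Adding the same inequality with the users exchanged gives $\Delta_1+\Delta_2\le\log\nu$.

Finally, $2\Sigma=H_1+H_2+\Delta_1+\Delta_2$ by (\ref{eq:id}), and $H_1+H_2\le\log T$ by concavity.
\end{IEEEproof}

The genie-aided bound of \cite{ETW}, which is also used in \cite{BMK}, has the form $\log(A+s)$. The next lemma multiplies its second term by $(1-\xi/4)_+^2$.

\begin{lemma}\label{le:resample}
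$\Sigma\le\log\big(A+(1-\xi/4)_+^2\,s\big)=\log(1+F(\xi)s)$.
\end{lemma}
\begin{IEEEproof}
The proof uses only that $(Q,X_1,X_2)$ takes finitely many values and that $X_1,X_2$ are independent given $Q$. We may therefore assume $P_1=P_2=S$. Indeed, take an independent copy $(Q^*,X_1^*,X_2^*)$, use the inputs $(X_1,X_2^*)$ and $(X_2,X_1^*)$ of length $2n$, and condition on $(Q,Q^*)$. By symmetry of the channel, $\Sigma$ is unchanged. The case $S=0$ is trivial, so let $\sigma=aS>0$.

Put $U=g(X_1-\mathbb E[X_1|Q])$ and $Y=U+Z$. Using fresh randomness, draw $U'$ from the conditional law of $U$ given $(Y,Q)$. Then $(Q,U',Y)$ has the same law as $(Q,U,Y)$. It follows that $\hh(Y|U',Q)=0$ and
\[
\|U\|^2=\|U'\|^2=\langle Y,U\rangle=\langle Y,U'\rangle=\sigma.
\]
Moreover, $\langle U,U'\rangle=\|\mathbb E[U|Y,Q]\|^2=\rho\sigma$ for some $\rho\in[0,1]$. Hence
\[
\|U-\rho U'\|^2=\sigma(1-\rho^2),\qquad \Big\|Y-\frac{U+U'}{1+\rho}\Big\|^2=1-\lambda,\qquad \lambda\triangleq\sigma\frac{1-\rho}{1+\rho}.
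\]
Since $U$ and $U'$ are independent given $(Y,Q)$,
\begin{align*}
\tfrac1nI(U;U'|Q)&=\tfrac1nI(U;Y|Q)-\tfrac1nI(U;Y|U',Q)\\
&=L_1+\hh(Y|U,U',Q)\le L_1+\hl(1-\lambda).
\end{align*}
In particular, $\lambda<1$. Since $Y_1$ and $U'$ are independent given $(U,Q)$,
\[
H_1\le\tfrac1nI(U;U'|Q)+\hh(Y_1|U',Q).
\]
The estimate $\mathbb E[Y_1|Q]+\rho U'/g$ of $Y_1$ has mean squared error $A+S(1-\rho^2)$ per coordinate. Put $d=1-\rho$, so that $\lambda=\sigma d/(2-d)$. Using $1+\sigma=A$ and $A\lambda\ge A\sigma d/2=\xi Sd/2$, we obtain
\begin{align*}
2^{2(H_1-L_1)}&\le(1-\lambda)\big(A+Sd(2-d)\big)=A-A\lambda+2Sd-SAd^2\\
&\le A+S\big[2d(1-\xi/4)-Ad^2\big]\le A+(1-\xi/4)_+^2\,s.
\end{align*}
The same bound holds for user 2, and (\ref{eq:id}) completes the proof.
\end{IEEEproof}

Substituting these lemmas and (\ref{eq:V12}) in (\ref{eq:sum}) gives
\begin{equation}\label{eq:ub}
\Cs\le\Rub\triangleq\max_{0\le S\le P}\hl\min\{VD,\;KG\}.
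\end{equation}

\subsection{Gap Analysis}
\begin{theorem}\label{th:gap}
For all $0<a<1$, $P>0$, and $C_{12}\ge0$,
\[
\Rub-\hl\min\Big\{\frac52,\frac1a\Big\}\le\Cs\le\Rub.
\]
In particular, the schemes above come within $0.661$ bit of the sum-capacity.
\end{theorem}
\begin{IEEEproof}
The Appendix shows that, for every $S$, the selected policy has $\psi\ge\frac25D$ and $\Gamma\ge\frac25G$. Time division has $\psi\ge1\ge aD$ and $\Gamma\ge T\ge aG$. Apply Lemma \ref{le:lift} at a maximizer of (\ref{eq:ub}).
\end{IEEEproof}

The theorem includes the noise-limited case $aP\le1$. Section V shows that the constant $\frac52$ is the best possible for the bound $\Rub$.

\section{Strong Interference Regime ($a\ge1$)}
Here both receivers can decode both messages without loss, as in \cite{MYK,MGKS}. The inequalities of Section III-C show that this remains true when $Q$ is an arbitrary function of $M_1$.

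\begin{theorem}\label{th:strong}
For $a\ge1$, the capacity region is the union over $0\le P_1,P_2\le P$ of the nonnegative pairs satisfying
\begin{gather*}
R_1\le C_{12}+C(P_1),\qquad R_2\le C(P_2),\\
R_1+R_2\le\min\big\{C_{12}+C(P_1+aP_2),\;C_{12}+C(aP_1+P_2),\;\hl V_{12}\big\}.
\end{gather*}
In particular, $\Cs=\max_{0\le S\le P}\hl\min\{V,\;KT,\;K(1+S)^2\}$.
\end{theorem}
\begin{IEEEproof}
Share a part of $M_1$ of rate $R_0=\min\{R_1,C_{12}\}$ and encode it in a unit-power Gaussian codeword $v$. Send $X_i=\sqrt{P-P_i}\,v+w_i$, where $w_i$ has power $P_i$ and its codebook depends on the shared message. Both received powers equal $V_{12}$. The listed inequalities imply
\[
R_1-R_0\le C(P_1),\qquad R_1-R_0+R_2\le\min\{C(P_1+aP_2),C(aP_1+P_2)\}.
\]
Together with $R_2\le C(P_2)$, $R_1+R_2\le\hl V_{12}$, and $a\ge1$, these conditions let both receivers decode all messages \cite{SW,MYK}.

Conversely, $a\ge1$ gives $I_i\le\hh(X_i+Z|Q)\le\min\{C(P_i),L_i\}$ by data processing. Hence $\Delta_i\le0$, and (\ref{eq:id}) gives $\Sigma\le\min\{H_1,H_2\}$. Now apply (\ref{eq:fano}) and (\ref{eq:sum}) along a subsequence of codes for which $(P_1,P_2)$ converges.

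For the sum-capacity, replacing $P_1$ and $P_2$ by their average does not decrease $C(P_1)+C(P_2)$, $\min\{P_1+aP_2,aP_1+P_2\}$, or $V_{12}$.
\end{IEEEproof}

\section{High-SNR Analysis}
We return to $a<1$. The bound $\Rub$ estimates $\Delta_2$ and $\Sigma$ separately, but a vanishing gap requires the tradeoff between them. The next lemma describes it with one number $m_i$ per user. This number plays the role of $t_i/(1+t_i)$ in Lemma \ref{le:schemes}.

\begin{lemma}\label{le:tangent}
For every code there are $m_1,m_2\in[0,1]$ such that, for $\{i,j\}=\{1,2\}$,
\[
2^{\Delta_i}\le\sqrt{\bar m_i}+\sqrt{m_i\bar m_j/a},\qquad 2^{H_i-L_i}\le\sqrt{(1+aP)\bar m_i}+\sqrt{m_i/a}.
\]
\end{lemma}
\begin{IEEEproof}
For each value $q$ of $Q$, the function $\phi_q(r)=2^{2\hh(gX_i+\sqrt rZ|Q=q)}$ is positive and nondecreasing on $(0,\infty)$. It is concave by Costa's theorem \cite{Costa85}. Its tangent at $r=1$ thus has nonnegative slope and intercept. In other words, $\phi_q(r)\le\phi_q(1)(\mu_q+\bar\mu_qr)$ for some $\mu_q\in[0,1]$. Take logarithms, average over $q$, and apply Jensen's inequality. With $m_i=\mathbb E[\mu_Q]$, this gives
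\begin{equation}\label{eq:tangent}
f_i(r)\le L_i+\hl(m_i+\bar m_ir)\qquad\text{for all }r>0.
\end{equation}
By data processing, $I(X_i;Y_i+\sqrt rZ|Q)\le I(X_i;X_i+\sqrt rZ|Q)$. Therefore
\[
H_i\le\hh(Y_i+\sqrt rZ|Q)\le f_i(ar)-\hl(ar)+f_j(1+r).
\]
Bound the first term by (\ref{eq:tangent}). Bound the last term either by (\ref{eq:tangent}) or by the power constraint. Then
\[
2^{2(H_i-L_i)}\le\Big(\bar m_i+\frac{m_i}{ar}\Big)\min\big\{2^{2L_j}(1+\bar m_jr),\;1+aP+r\big\}.
\]
Both claims follow from the identity $\inf_{r>0}(c_1+c_2/r)(c_3+c_4r)=(\sqrt{c_1c_3}+\sqrt{c_2c_4})^2$, valid for nonnegative $c_1,\dots,c_4$.
\end{IEEEproof}

\begin{theorem}\label{th:asym}
Consider any sequence of channels $(a,P,C_{12})$ with $0<a<1$. The link capacities $C_{12}\ge0$ are arbitrary.
\begin{enumerate}
\item If $aP\to\infty$ and $a^2P\to0$, then
\[
\Cs=\hl\frac Pa-C\Big(\frac{aP}K\Big)+o(1).
\]
\item If $a\to0$ and $a^2P\to\infty$, then
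\[
\Cs=\hl\frac Pa-C\Big(\frac1\tau\Big)-C\Big(\frac\tau K\Big)+o(1),\qquad \tau=\min\{\sqrt K,\;Ka^3P\}.
\]
\end{enumerate}
For $aP=P^\alpha$ and $P\to\infty$, these cases cover $0<\alpha<\frac12$ and $\frac12<\alpha<1$, respectively.
\end{theorem}
\begin{IEEEproof}
In both cases $a\to0$ and $P\to\infty$. Put $E=(a/P)2^{2\Cs}$ and $\xi_0=a(1+aP)$. For each channel, take codes approaching $\Cs$, and pass to a subsequence along which $(m_1,m_2)$ converges. Apply Lemma \ref{le:tangent} to (\ref{eq:sum}), using the last two expressions for $\Sigma$ in (\ref{eq:id}). Since $V_{12}$ and $2^{2H_2}$ are at most $1+bP=(1+o(1))P$, we get
\begin{gather}
E\le m_2\bar m_1+o(1),\qquad \frac EK\le m_1\bar m_2+o(1),\label{eq:as1}\\
\frac{aP}K\,E\le\prod_{i=1}^2\big(\sqrt{\xi_0\bar m_i}+\sqrt{m_i}\big)^2.\label{eq:as2}
\end{gather}
The error terms are bounded independently of $K$.

\emph{Case 1.} Here $\xi_0\to0$, so the right side of (\ref{eq:as2}) is $m_1m_2+o(1)$. Adding the first inequality of (\ref{eq:as1}) gives $E(1+aP/K)\le1+o(1)$.

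For achievability, use (\ref{eq:dpc}) with $S=P$ and $t=aP/K$. Both $V\psi$ and $K\Gamma$ are at least $P\psi\ge Ps/(1+t)$, and $as\to1$. Lemma \ref{le:lift} gives the matching lower bound.

\emph{Case 2.} Put $k=Ka^3P$. Here $\xi_0\to\infty$ and $\xi_0/(a^2P)\to1$. Dividing (\ref{eq:as2}) by $\xi_0^2$ gives $E/k\le\bar m_1\bar m_2+o(1)$. Let $\gamma=\tau/\sqrt K\le1$. The arithmetic-geometric mean inequality, applied to $\gamma^2\bar m_1\bar m_2+m_1m_2$, yields
\begin{align*}
1&=m_2\bar m_1+m_1\bar m_2+\bar m_1\bar m_2+m_1m_2\\
&\ge m_2\bar m_1+m_1\bar m_2+(1-\gamma^2)\bar m_1\bar m_2+2\gamma\sqrt{m_2\bar m_1\cdot m_1\bar m_2}\\
&\ge E\Big[1+\frac1K+\frac{1-\gamma^2}k+\frac{2\tau}K\Big]-o(1).
\end{align*}
Either $\gamma=1$ or $k=\tau$. In both cases the bracket equals $(1+1/\tau)(1+\tau/K)$, which proves the converse.

For achievability, fix $\epsilon\in(0,1)$. Use (\ref{eq:zf}) with $S=P$ and $\epsilon\le t_1\le t_2\le1/\epsilon$. Uniformly over these choices, $N_i\sim t_i/a$, $\kappa=O(1)$, and $P_v=O(aP)$. Hence the powers $P_{w_i}$ are eventually positive, $T'\sim P$, and $B_i\sim aP$. Lemma \ref{le:lift} gives
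\begin{equation}\label{eq:as3}
E\ge(1-o(1))\,\frac{\min\{t_2,\;Kt_1,\;k\}}{(1+t_1)(1+t_2)}.
\end{equation}
At $(t_1,t_2)=(\tau/K,\tau)$, the fraction equals $[(1+1/\tau)(1+\tau/K)]^{-1}$. Move each $t_i$ to the nearest point of $[\epsilon,1/\epsilon]$. This preserves $t_1\le t_2$, and it reduces each of $t_i/(1+t_i)$ and $1/(1+t_i)$ by a factor of at most $1+\epsilon$. The fraction in (\ref{eq:as3}) therefore falls by a factor of at most $(1+\epsilon)^2$. Let $\epsilon\to0$.
\end{IEEEproof}

Two consequences follow. First, let $\frac23<\alpha<1$. In this range the link does not affect the GDOF \cite{BMK}. Since $\tau=\sqrt K$ for large $P$,
\[
\Cs=\hl\frac Pa-\log\big(1+2^{-C_{12}}\big)+o(1).
\]
The link thus adds $1-\log(1+2^{-C_{12}})+o(1)$ bits. In the scheme of \cite{BMK}, both private powers are $1/a$ and both receivers decode all other codewords. For every split of the remaining power, its sum-rate is at most
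\[
2C\Big(\frac1{2a}\Big)+\hl\frac{1+bP}{2+1/a}=\hl\frac Pa-1+o(1).
\]
That scheme therefore obtains none of this gain.

Second, take $C_{12}=1$, $a^3P=\frac14$, and $P\to\infty$. Then $\Rub=\hl(P/a)+o(1)$, as one sees from the choice $S=P$ and the bound $VD\le(1+bP)/a$. Here $K=4$ and $\tau=1$, so $\Rub-\Cs\to\hl\frac52$. A smaller uniform gap would require a different upper bound.

\section{Conclusion}
For the real symmetric Gaussian IC with a one-way conference link, we determined the sum-capacity to within $0.661$ bit under weak interference, and recorded its exact value under strong interference. At high SNR we found it up to a vanishing error for every interference exponent $\alpha\in(0,1)$ other than $\frac12$, uniformly in the link capacity. For $\alpha=\frac12$, and for a fixed $a<1$, our results give only the constant gap.

\appendices
\section{Proof of Theorem \ref{th:gap}}
Fix $S\in[0,P]$ and write $F=F(\xi)$. For each policy we verify that
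\begin{equation}\label{eq:goal}
\psi\ge\tfrac25D\qquad\text{and}\qquad\Gamma\ge\tfrac25G.
\end{equation}

\subsection*{Policy I: $\xi\le1$}
Since $t\le\frac32as$, we have $1+t\le(1+\frac52aS)/A$. Hence
\[
\psi\ge\frac1A+\frac S{1+\frac52aS}\ge\frac{1+\frac45S}{1+2aS}\ge\frac25D.
\]
We next show that $\frac52\Gamma\ge(1+Fs)^2$. If $A\le\frac32$, then $t=aS$ and $\Gamma=(1+s)^2$. The claim then follows from $1\le F^2\le(5/4)^4<\frac52$.

If $A>\frac32$, then $t=\frac32as$ and $s\ge\xi s>\frac12$. In this case $\Gamma=(1+(\xi+\frac32)s)\psi$, and
\[
\tfrac52\psi=s+\frac5{2(1+\xi s)}+\frac{3s}{2+5\xi s}\ge\varphi(s)\triangleq s+\frac5{2(1+s)}+\frac{3s}{2+5s}.
\]
For fixed $s$, the function
\[
\xi\mapsto\big(1+(\xi+\tfrac32)s\big)\varphi(s)-(1+F(\xi)s)^2
\]
is concave on $[0,1]$, so it suffices to check the endpoints. At $\xi=0$ it is at least $\frac12s^2-s+\frac32>0$. At $\xi=1$, the inequality $(1+\frac52s)/(1+s)\ge\frac32$ shows that it is at least
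\[
\tfrac{15}{256}s^2-\tfrac58s+\tfrac{11}4.
\]
This quadratic has discriminant $-\frac{65}{256}$ and is therefore positive.

\subsection*{Policy II: $\xi>1$, and either $\xi\le1.9$ or $a\ge\frac16$}
We first show that $G\le\frac52T$. If $a\ge\frac16$, then $\nu\le\frac52$. If $1\le\xi\le1.9$, then $F^2\le\frac52\xi$ by convexity, because $F(1)^2<2.45$ and $F(1.9)^2<4.74$. In that case
\[
(1+Fs)^2\le\tfrac52(1+\sqrt\xi\,s)^2\le\tfrac52(1+\xi s)(1+s)=\tfrac52T.
\]

Let $\ell=\log(1+a)\in(0,1)$. By concavity, $(1+r)^\ell\ge1+ar$ for $0\le r\le1$. Thus
\[
\Gamma=(1+2S)^\ell(1+S)^{1-\ell}=(1+S)\Big(1+\frac S{1+S}\Big)^\ell\ge T\ge\tfrac25G.
\]
Next, $A\ge1/a$ gives $a(1+S)/A=1-(1-a)/A\ge\frac34$. Also, $\ell\le a/\ln2$ and $a\ln(1/a)\le1/e$ give $a^\ell\ge\exp(-1/(e\ln2))>0.58$. Time division has $\psi\ge1$, so the time-shared pair satisfies
\[
a\psi\ge a^\ell\Big(\frac{a(1+S)}A\Big)^{1-\ell}\ge0.58\cdot\frac34>\frac25.
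\]
Since $D\le1/a$, this proves (\ref{eq:goal}).

\subsection*{Policy III: $\xi>1.9$ and $a<\frac16$}
Here $\Pi=\frac52$, $4aN_1=1+8a$, $4aN_2=4+5a$, and $\kappa-1=3(1-a)/(1+8a)$. Put
\[
y=\xi+\frac14,\qquad \eta=\frac{3a}{(1-a)(1+8a)}.
\]
The function $\eta$ increases with $a$, so $\eta\le\frac9{35}$ and $a\eta\le\frac3{70}$. The definition of $P_v$ gives $a^2P_v\le\eta y$. Since $a^2S=\xi-a$, the allocation is feasible:
\[
a^2P_{w_1}\ge\xi-\tfrac54a-\eta y>0,\qquad a^2P_{w_2}\ge\xi-2a-a\eta y>0.
\]
Moreover, $a^2T=(1+a)\xi-a\ge\xi$ and $y/\xi<1.14$. Hence $T'/T\ge1-2a\eta y/\xi\ge1-\frac23a$. It follows that
\begin{align*}
\tfrac52a\psi&\ge(1-\tfrac23a)(1+\tfrac54a)\ge1\ge aD,\\
T'N_1&\ge\frac{(1-\frac23a)(1+8a)}{4a}\,T\ge\nu T\ge G.
\end{align*}

By (\ref{eq:zf}), it remains to show that $B_1B_2\ge G$. The bound on $P_v$ gives
\[
a^2B_1B_2\ge\Phi\triangleq(1-a\eta)\,y\,\big((1-\eta)y+\tfrac34\big).
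\]
Since $F\ge\xi$, we have $a(1+Fs)=a+F(1-a/\xi)\le F$. Therefore
\begin{equation}\label{eq:G}
a^2G\le\min\{F^2,\;\nu(1+a)\xi\}.
\end{equation}

Suppose first that $1.9\le\xi\le3$. Then $\Phi\ge\Phi_0\triangleq\frac{67}{70}y(\frac{26}{35}y+\frac34)$. As functions of $\xi$, $\sqrt{\Phi_0}$ is concave and $F$ is convex. At $\xi=1.9$ we have $\Phi_0>4.82>F^2$, and at $\xi=3$ we have $\Phi_0>9.84>F^2$. Hence $\Phi\ge F^2\ge a^2G$ on the whole interval.

Suppose now that $\xi\ge3$, and put $\beta=(1+a)\eta\le\frac3{10}$. Since $(1-a\eta)(1-\eta)\ge1-\beta$ and $y^2\ge\xi^2+\xi/2$,
\[
\Phi\ge(1-\beta)\xi^2+\Big(\frac{1-\beta}2+\frac34(1-a\eta)\Big)\xi\ge(1-\beta)\xi^2+1.06\,\xi.
\]
On this range, $F^2-\xi^2=(1-\xi/4)_+^2(F+\xi)\le\frac12$. Also,
\[
\beta\nu(1+a)=\frac{3(1+a)^2(1+4a)}{4(1-a)(1+8a)}\le\frac78.
\]
Indeed, $7(1-a)(1+8a)-6(1+a)^2(1+4a)$ is concave on $[0,\frac16]$, equals $1$ at $a=0$, and vanishes at $a=\frac16$. Averaging the two bounds in (\ref{eq:G}) with weights $1-\beta$ and $\beta$ gives
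\[
a^2G\le(1-\beta)\xi^2+\tfrac12+\tfrac78\xi\le\Phi,
\]
where the last step uses $0.185\,\xi\ge\frac12$. This completes the proof of (\ref{eq:goal}).

\begin{thebibliography}{99}
\bibitem{BMK} H. Bagheri, A. S. Motahari, and A. K. Khandani, ``On the symmetric Gaussian interference channel with partial unidirectional cooperation,'' arXiv:0909.2777, 2009.
\bibitem{ETW} R. H. Etkin, D. N. C. Tse, and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{Nam} J. Nam, ``On the high-SNR capacity of the Gaussian interference channel and new capacity bounds,'' arXiv:1506.03324.
\bibitem{Willems} F. M. J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
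\bibitem{WT} I.-H. Wang and D. N. C. Tse, ``Interference mitigation through limited transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1004.5421.
\bibitem{BMKZ} H. Bagheri, A. S. Motahari, and A. K. Khandani, ``The approximate capacity region of the Gaussian Z-interference channel with conferencing encoders,'' arXiv:1005.1635, 2010.
\bibitem{PV} V. M. Prabhakaran and P. Viswanath, ``Interference channels with source cooperation,'' arXiv:0905.3109.
\bibitem{CTKS} M. Cardone, D. Tuninetti, R. Knopp, and U. Salim, ``On the capacity of the two-user Gaussian causal cognitive interference channel,'' arXiv:1207.5319.
\bibitem{Costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{WVA} W. Wu, S. Vishwanath, and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
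\bibitem{JV} A. Jovi\v{c}i\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{MGKS} I. Mari\'c, A. Goldsmith, G. Kramer, and S. Shamai, ``On the capacity of interference channels with a partially-cognitive transmitter,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{MYK} I. Mari\'c, R. D. Yates, and G. Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{CSVH} G. Chung, S. Sridharan, S. Vishwanath, and C. S. Hwang, ``On the capacity of partially cognitive radios,'' arXiv:0812.4985, 2008.
\bibitem{Costa85} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{Lapidoth} A. Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
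\bibitem{SW} D. Slepian and J. K. Wolf, ``A coding theorem for multiple access channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol. 52, 1973.
\end{thebibliography}
\end{document}
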